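# Necessary and sufficient conditions for the stabilization of switched affine systems without exponential growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the equilibrium points of a continuous-time switched affine system that can be stabilized with a locally exponential rate. For an arbitrary system, local exponential stabilizability is shown to be equivalent to the stabilizability of a tangent switched linear system, whose input cone contains the affine terms and the ripple created by switching. We then assume that no switching signal makes the linear part grow exponentially, as is the case for passive circuits with any number of integrators. Under this assumption, local and global stabilizability coincide. Both hold if and only if some product of exponentials of averaged matrices is Schur stable modulo an explicit subspace. Neither a shared nullspace nor a stabilizable averaged model is needed, and zero may be a defective eigenvalue. For rational data, the condition is decidable in polynomial time if the system is passive, or if the equilibrium is attained with all subsystems active. In the latter case it is a set of linear matrix inequalities. The stabilizing law is sampled in general, and memoryless when a local quadratic control Lyapunov function is available. A dc motor fed by a flying capacitor converter illustrates the results.

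## 1 Introduction

A switched affine system follows one of finitely many affine vector fields at a time, and the choice of that field is its only input [1]. Fast switching can hold the state at a point where none of the fields vanishes, which is how a power converter regulates its output. The basic question is which of these points can be stabilized from every initial condition.

The classical answer is a sufficient condition: the point should be an equilibrium of a convex combination of the subsystems whose dynamic matrix is Hurwitz [2,3]. A stable averaged model also underlies recent designs such as [4]. No such model exists once an integrator is appended to the state.

Several works avoid this requirement. Local stabilization is obtained in [5], max-type Lyapunov functions are used in [6], and integral action is treated in [7]. The closest work to ours is that of Egidio, Deaecto and Jungers [8], who globally stabilize equilibria of rank-deficient convex combinations. They need the zero eigenvalue to be non-defective, the other eigenvalues to be stable, and the nullspace to be shared by enough subsystems. They also need the origin to be interior to a polytope built from the affine terms. The general case of a nullspace that is not shared is left open there. All these conditions are only sufficient.

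When the subsystems have the same dynamic matrix, the problem is one of linear control with bounded inputs, and a complete answer is known [9,10,11]. When the input also acts on the dynamic matrix, damping control [12], forwarding [13] and first approximations of differential inclusions [14] give sufficient conditions. Regions of controllability around equilibria are studied in [15]. We know of no earlier necessary and sufficient condition that covers, for instance, all passive switched circuits.

In this paper we give such a condition. Theorem 1 characterizes local exponential stabilizability for *every* switched affine system. Theorem 2 is the main result. It assumes that the linear part has no exponential growth, and shows that local exponential stabilizability then implies global stabilizability and is equivalent to a spectral condition. Under the same assumption, Corollaries 1–3 turn this condition into finite tests in three cases, and Corollary 4 characterizes global exponential stabilizability. Theorem 3 shows, again under that assumption, that a local quadratic design becomes global, together with its disturbance bound, when composed with a fixed projection. We do not characterize stabilization with slower than exponential local convergence.

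Some tools are classical. The proof of Theorem 1 uses a version of Goh's transformation [16] and the generation of Lie brackets by oscillations [17]. Lemma 1 is a standard fact of joint spectral radius theory [18]. The random argument in Theorem 2 was suggested by Ledrappier's invariance principle [19], and our projection plays the role of the nested saturations of [11].

**Notation.** The transpose is denoted by $(')$, the Euclidean norm by $|\cdot|$, and $\mathrm{He}(X)=X+X'$. We write $\mathbb K=\{1,\dots,N\}$, and $\Lambda\subset\mathbb R^N$ is the unit simplex. For any $a\in\mathbb R^N$, $X_a=\sum_i a_iX_i$. The dual of a cone $\mathcal Q$ is $\mathcal Q^*=\{p: p'w\ge0\ \forall w\in\mathcal Q\}$. A matrix is *Schur stable modulo* an invariant subspace $\mathcal V$ if the map it induces on $\mathbb R^n/\mathcal V$ has all its eigenvalues in the open unit disc. This is automatic if $\mathcal V=\mathbb R^n$.

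## 2 Problem formulation

Consider the system
$$\dot x=A_{\sigma(t)}x+b_{\sigma(t)},\qquad x\in\mathbb R^n,\quad \sigma(t)\in\mathbb K,$$
and a target $x_e$. Put $\xi=x-x_e$ and $\ell_i=A_ix_e+b_i$. We suppose that
$$\Lambda_e=\{\lambda\in\Lambda:\ell_\lambda=0\}$$
is nonempty, and call the $A_\lambda$ with $\lambda\in\Lambda_e$ the *averaged matrices*. In converters with many switches, $\Lambda_e$ is often far from a single point.

To include sliding modes, a *signal* is any measurable function $\mu:[0,\infty)\to\Lambda$. The error dynamics are
$$\dot\xi=A_{\mu(t)}\xi+\ell_{\mu(t)},\qquad \xi(0)=\xi_0. \tag{1}$$
A signal is *ordinary* if it is piecewise constant with values in the vertices of $\Lambda$.

**Definition 1.** The point $x_e$ is *locally exponentially stabilizable* (LES) if there are $c,\alpha,\delta>0$ such that each $\xi_0$ with $|\xi_0|\le\delta$ admits a signal for which
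$$|\xi(t)|\le ce^{-\alpha t}|\xi_0|,\qquad t\ge0 .$$
It is *globally stabilizable* if it is LES and each $\xi_0\in\mathbb R^n$ admits a signal for which $\xi(t)\to0$. It is *globally exponentially stabilizable* (GES) if one can take $\delta=\infty$.

The signal may depend on $\xi_0$ in any way. Our necessary conditions therefore apply to every controller, with or without memory. Sufficiency will be proved by constructing feedback laws.

Let $\mathcal S$ be the set of finite products $e^{t_kA_{\mu_k}}\cdots e^{t_1A_{\mu_1}}$ with $t_l\ge0$ and $\mu_l\in\Lambda$. The *duration* of the product is $\sum_l t_l$. Let $\mathcal S_e\subseteq\mathcal S$ consist of the products with all $\mu_l\in\Lambda_e$. The transition matrix of any signal is a limit of elements of $\mathcal S$ of the same duration. Let $g(T)\ge1$ be the supremum of $\|\Phi\|$ over the $\Phi\in\mathcal S$ of duration at most $T$.

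**Assumption 1.** There is no exponential growth, that is, $T^{-1}\ln g(T)\to0$ as $T\to\infty$.

The system is called *passive* if $\mathrm{He}(PA_i)\le0$ for some $P>0$ and all $i$. Assumption 1 holds for passive systems, and whenever the $A_i$ are block triangular with passive diagonal blocks. It thus covers passive converters with mechanical loads, integrators and harmonic internal models, including the motor drive of [8]. It also holds if all $A_i$ equal one matrix with spectrum in the closed left half-plane.

**Lemma 1.** *Under Assumption 1, there are subspaces $\{0\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m=\mathbb R^n$ and seminorms $|\cdot|_j$ on $E_j$, vanishing on $E_{j-1}$, such that*
$$\Phi E_j\subseteq E_j,\qquad |\Phi e|_j\le|e|_j,\qquad \mathrm{dist}(e,E_{j-1})\le|e|_j$$
*for all $\Phi\in\mathcal S$ and $e\in E_j$. Moreover, $g(T)=O(1+T^{m-1})$.*

The proof is in Appendix A. The problem is to decide which points have the properties of Definition 1, and to construct switching laws that achieve them.

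## 3 Stability conditions

### 3.1 Local stabilization

Assumption 1 is not used in this subsection. Let $\mathbb K_a$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in\Lambda_e$. Define the *ripple vectors*, their span, and the *input cone* by
$$r_{ij}=A_i\ell_j-A_j\ell_i,\qquad \mathcal R=\mathrm{span}\{r_{ij}:i,j\in\mathbb K_a\},\qquad \mathcal C=\mathrm{cone}\{\ell_i:i\in\mathbb K\}+\mathcal R .$$
By convexity, some $\lambda\in\Lambda_e$ has support $\mathbb K_a$. Hence $\mathcal C$ contains the subspace $\mathcal L=\mathrm{span}\{\ell_i:i\in\mathbb K_a\}$.

The *tangent system* evolves by flows and jumps,
$$\dot\eta=A_\lambda\eta\quad(\lambda\in\Lambda_e),\qquad\qquad \eta^+=\eta+w\quad(w\in\mathcal C). \tag{2}$$
We call it *stabilizable* if finitely many flows and jumps can move each $\eta\ne0$ to a point of smaller norm. By homogeneity and compactness of the unit sphere, the norm can then be reduced by a uniform factor, and hence by any factor.

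**Theorem 1.** *For any switched affine system, $x_e$ is LES if and only if the tangent system is stabilizable. In that case there are $c,\delta,\tau_-,\tau_+>0$ and, for each $|y|\le\delta$, a signal $\sigma[y]$ of duration $\tau\in[\tau_-,\tau_+]$, ordinary if $y\neq0$, whose solution from $y$ satisfies*
$$\max_{[0,\tau]}|\xi|\le c|y|,\qquad |\xi(\tau)|\le|y|/2 . \tag{3}$$

**Proof.** *Necessity.* Fix a unit vector $\eta_0$, and fix $T$ with $ce^{-\alpha T}\le1/2$. For small $\epsilon>0$, let $\mu$ be a signal given by Definition 1 for $\xi_0=\epsilon\eta_0$, and put $z=\xi/\epsilon$. Then $|z|\le c$ and $|z(T)|\le1/2$. All estimates below are uniform on $[0,T]$. Integrating (1) gives
$$\int_0^t\ell_\mu=O(\epsilon). \tag{4}$$

Write $\mu=a+\nu$, with $a$ supported on $\mathbb K_a$ and $\nu$ on its complement. If $i\notin\mathbb K_a$, then $-\ell_i\notin\mathrm{cone}\{\ell_j:j\in\mathbb K\}$. Farkas' lemma therefore gives a vector $f$ with $f'\ell_j\ge0$ for all $j$ and $f'\ell_i>0$ for all $i\notin\mathbb K_a$. Multiplying (4) by $f'$ shows that $\int_0^T|\nu|=O(\epsilon)$. Consequently,
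$$\psi(t)=\frac1\epsilon\int_0^t\ell_a\in\mathcal L$$
is bounded.

Choose a linear map $S$ from $\mathcal L$ to the vectors supported on $\mathbb K_a$ such that $\ell_{Sy}=y$. Put $s=S\psi$ and $\chi=\frac12A_s\ell_s$. For any $u,v$ supported on $\mathbb K_a$ we have $A_u\ell_v\equiv A_v\ell_u$ modulo $\mathcal R$. Since $\ell_s=\psi$ and $\epsilon\ell_{\dot s}=\ell_a$, it follows that
$$\epsilon\dot\chi=\tfrac\epsilon2(A_{\dot s}\ell_s+A_s\ell_{\dot s})\equiv\epsilon A_s\ell_{\dot s}=A_s\ell_a\equiv A_a\psi\pmod{\mathcal R}.$$
So $A_a\psi-\epsilon\dot\chi$ lies in $\mathcal R$. It is bounded because $\epsilon\dot s=S\ell_a$.

The variable $\zeta=z-\psi-\epsilon\chi$ starts at $\eta_0$ and satisfies
$$\dot\zeta=A_\mu\zeta+w+(A_\nu\psi+\epsilon A_\mu\chi),\qquad w=\ell_\nu/\epsilon+A_a\psi-\epsilon\dot\chi\in\mathcal C .$$
The $L^1$ norm of $w$ is $O(1)$, and that of the term in parentheses is $O(\epsilon)$.

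Along a sequence $\epsilon\to0$, the signals $\mu$ converge weakly-$*$ to a signal $\lambda$. Their transition matrices then converge uniformly to the transition matrix $\Phi_\lambda$. By (4), $\lambda(t)\in\Lambda_e$ almost everywhere. Hence
$$z(T)=\Phi_\lambda(T,0)\eta_0+\int_0^T\Phi_\lambda(T,t)w(t)\,dt+\psi(T)+o(1).$$
Approximate $\lambda$ in $L^1$ by a piecewise constant function with values in $\Lambda_e$. On each interval of a fine partition, replace $w$ by one jump equal to its integral, which belongs to $\mathcal C$. Finish with the jump $\psi(T)\in\mathcal C$. Since $\|w\|_{L^1}=O(1)$, the resulting trajectory of (2) ends within $1/4$ of $z(T)$ when $\epsilon$ is small. Its endpoint therefore has norm less than one.

*Sufficiency.* Call an affine map $F$ *realizable* if there are ordinary signals $\sigma_\epsilon$, of bounded duration, with the following property. As $\epsilon\to0$, the solution from $\epsilon\eta$ stays $O(\epsilon)$ and ends at $\epsilon F(\eta)+o(\epsilon)$, uniformly for bounded $\eta$. Realizable maps are closed under composition, and so is their closure $\mathcal F$. We show that $\mathcal F$ contains all the flows and jumps in (2).

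Running subsystem $i$ for a time $s\epsilon$ realizes the jump $s\ell_i$.

Next take $\lambda\in\Lambda_e$ and an order $\prec$ on $\mathbb K_a$, and run the subsystems in that order for times $h\lambda_i$. Expanding to second order and using $\ell_\lambda=0$, this cycle maps $\xi$ to
$$\xi+hA_\lambda\xi+h^2r_\prec+O(h^2|\xi|+h^3),\qquad r_\prec=\tfrac12\sum_{i\prec j}\lambda_i\lambda_jr_{ji}.$$
Within the cycle, a bounded state moves by $O(h)$. In the variable $\eta=\xi/\epsilon$, the cycle is an Euler step for $\dot\eta=A_\lambda\eta+(h/\epsilon)r_\prec$.

Repeat the cycle $\lceil t/h\rceil$ times. The choice $h=\epsilon^2$ realizes $e^{tA_\lambda}$. The choice $h=s\epsilon$ realizes the time-$t$ flow of $\dot\eta=A_\lambda\eta+sr_\prec$. Letting $s\to\infty$ with $st$ fixed puts every nonnegative multiple of the jump $r_\prec$ in $\mathcal F$. Reversing the order changes the sign of $r_\prec$, and exchanging two adjacent indices $i,j$ changes it by $\pm\lambda_i\lambda_jr_{ij}$. Taking $\lambda$ with support $\mathbb K_a$, we obtain all jumps in $\mathcal R$, and hence all jumps in $\mathcal C$.

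By stabilizability, each unit vector $\eta$ has a realizable $F$ with $|F(\eta)|<1/3$. Composing with a short flow, we may assume that the durations of its signals are bounded away from zero. By compactness, finitely many such maps suffice for the whole sphere. For small $y\ne0$, let $\sigma[y]$ be the signal $\sigma_{|y|}$ of a map that works for $y/|y|$. Let $\sigma[0]$ be a constant $\lambda\in\Lambda_e$. Then (3) holds, and applying these signals repeatedly proves that $x_e$ is LES. $\square$

**Remark 1.** The equivalence also holds for $C^1$ vector fields $f_i$, with $\ell_i=f_i(x_e)$ and $A_i=Df_i(x_e)$. Indeed, the proof uses only trajectories of size $O(\epsilon)$ over bounded times. By Gronwall's inequality, the nonlinear remainder changes them by $o(\epsilon)$.

**Example 1.** Let $u_1,u_2,u_3$ span $\mathbb R^2$ and sum to zero. Consider the following damped version of Brockett's integrator [20], with target at the origin:
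$$\dot y=-y+u_\sigma,\qquad \dot z=\det(y,u_\sigma).$$
The nullspace is shared, but no $\ell_i$ has a $z$ component, and the polytope of [8] reduces to $\{0\}$. However, the $z$ component of $r_{12}$ is $-2\det(u_1,u_2)\ne0$. Thus $\mathcal C=\mathbb R^3$ and the origin is LES.

No memoryless switching function stabilizes this system in the sense of Filippov, in line with [21]. For each $z$, Kakutani's theorem gives a point $y$ that belongs to the convexified set of inputs at $(y,z)$. Such a point $(y,z)$ is a closed-loop equilibrium.

### 3.2 Global stabilization

Let $\mathcal H$ be the closed convex cone generated by the vectors $\Phi w$ with $\Phi\in\mathcal S_e$ and $w\in\mathcal C$. Put
$$\mathcal V=\mathcal H\cap(-\mathcal H).$$
Both sets are invariant under $\mathcal S_e$. By duality,
$$\mathcal H^*=\{p:\Phi'p\in\mathcal C^*\ \ \forall\Phi\in\mathcal S_e\},\qquad \mathrm{span}\,\mathcal H^*=\mathcal V^\perp. \tag{5}$$

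The global controller uses a projection onto an ellipsoid $\mathcal B=\{y:y'Py\le1\}$, with $P>0$, defined through Lemma 1. The *level* of $\xi$ is the least $j$ such that $\xi\in\mathcal B+E_j$. At level zero, put $\pi(\xi)=\xi$. At level $j\ge1$, put
$$\rho(\xi)=\min\{|\xi-y|_j:\ y\in\mathcal B,\ \xi-y\in E_j\}>0,$$
and let $\pi(\xi)$ be the minimizer. Its uniqueness is shown in Appendix C.

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

*(a) The point $x_e$ is LES.*

*(b) The point $x_e$ is globally stabilizable.*

*(c) Some $\Phi\in\mathcal S_e$ is Schur stable modulo $\mathcal V$.*

*If they hold, let $\mathcal B$ be the ball of radius $\delta$ from Theorem 1. Then $x_e$ is globally asymptotically and locally exponentially stable under the following law: sample $\xi$, apply $\sigma[\pi(\xi)]$ in full, and repeat.*

Example 1 shows that sampling, or some other form of memory, cannot be avoided in general. The proof uses one more lemma.

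**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal S_0$ be $\mathcal S$ or $\mathcal S_e$, and let $\mathcal Q$ be a closed convex cone invariant under $\mathcal S_0$. Suppose that each $\eta\ne0$ admits $\Phi\in\mathcal S_0$ and $u\in\mathcal Q$ with $|\Phi\eta+u|<|\eta|$. Then some $\Phi\in\mathcal S_0$ is Schur stable modulo $\mathcal Q\cap(-\mathcal Q)$.*

**Proof.** The function $\beta(x)=\mathrm{dist}(-x,\mathcal Q)$ is sublinear, and $\beta(\Phi x)\le\|\Phi\|\beta(x)$ for $\Phi\in\mathcal S_0$. Compactness and iteration give $\theta<1$ and $\tau>0$ such that, for every $k$ and $\eta$, some $\Phi\in\mathcal S_0$ of duration at most $k\tau$ satisfies $\beta(\Phi\eta)\le\theta^k|\eta|$.

Let $\eta_1,\dots,\eta_{2n}$ be the coordinate vectors and their negatives. Choose such a product $\Phi_l$ for the vector $\Phi_{l-1}\cdots\Phi_1\eta_l$, successively for $l=1,\dots,2n$. Then $\Phi=\Phi_{2n}\cdots\Phi_1$ satisfies
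$$\beta(\Phi\eta_l)\le g(2nk\tau)^2\theta^k\qquad\text{for all }l.$$
The right-hand side tends to zero as $k\to\infty$. Since $\beta(x)+\beta(-x)$ is a norm on the quotient, the induced map has norm less than one for large $k$. $\square$

**Proof of Theorem 2.** The implication (b)$\Rightarrow$(a) holds by definition.

*(a)$\Rightarrow$(c).* The tangent system is stabilizable by Theorem 1. Its trajectories from $\eta$ end in $\Phi\eta+\mathcal H$ for some $\Phi\in\mathcal S_e$. Apply Lemma 2 with $\mathcal Q=\mathcal H$.

*(c)$\Rightarrow$(a).* We construct one finite sequence of flows along which every adjoint trajectory either leaves $\mathcal C^*$ or contracts. The sequence is chosen at random.

By (c) and (5), some $\Phi_0\in\mathcal S_e$ satisfies $|\Phi_0'p|\le|p|/4$ on $\mathcal H^*$. Let $U$ be the set of unit vectors with $|\Phi_0'p|<1/2$. The remaining unit vectors form a compact set disjoint from $\mathcal H^*$. By (5) and compactness, there are $\Phi_1,\dots,\Phi_J\in\mathcal S_e$, with $J\geq1$, and $\gamma\in(0,1]$ such that each of these vectors is sent by some $\Phi_l'$, $l\geq 1$, outside the cone
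$$Z=\{p:\mathrm{dist}(p,\mathcal C^*)\le\gamma|p|\}.$$

Let $\Gamma\ge1$ bound the norms of $\Phi_0,\dots,\Phi_J$, and let $\tau$ bound their durations. Let the random matrix $\Psi$ equal each of $\Phi_1,\dots,\Phi_J$ with probability $\varpi=1/(4J\Gamma)$, and $\Phi_0$ otherwise. Take $s\in(0,1]$.

If $p\in U$, then $\mathbf E|\Psi'p|\le3/4$, so $\mathbf E|\Psi'p|^s\le(3/4)^s$ by Jensen's inequality. If $p$ is any other unit vector, then
$$\mathbf E\big[|\Psi'p|^s\mathbf 1_Z(\Psi'p)\big]\le(1-\varpi)\Gamma^s .$$
For small $s$ there is therefore $\theta<1$ such that
$$\mathbf E\big[|\Psi'p|^s\mathbf 1_Z(\Psi'p)\big]\le\theta|p|^s\qquad\text{for all }p. \tag{6}$$

Let $\Psi_1,\dots,\Psi_k$ be independent copies of $\Psi$, and write $p_j=\Psi_j'\cdots\Psi_1'p$. Call a unit vector $p$ *bad* if $p_1,\dots,p_k\in Z$ and $|p_k|\ge1/4$. By (6) and Markov's inequality, a fixed $p$ is bad with probability at most $4\theta^k$.

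Put $g_k=g(k\tau)$. The unit sphere has a $\gamma/(4g_k^2)$-net with at most $(12g_k^2/\gamma)^n$ points. By Assumption 1, this number is subexponential in $k$. So, for large $k$, some realization has no bad point in the net. Fix such a realization. We claim that
$$p_1,\dots,p_k\in\mathcal C^*\quad\Longrightarrow\quad|p_k|\le|p|/2 . \tag{7}$$

Suppose that a unit vector $p$ violates (7). Then $|p_j|\ge1/(2g_k)$ for all $j$, because $|p_k|\le g_k|p_j|$. A nearest point $\tilde p$ of the net satisfies $|\tilde p_j-p_j|\le\gamma/(4g_k)$, and so $|\tilde p_j|\ge1/(4g_k)$. Hence $\tilde p_j\in Z$ for all $j$, and $|\tilde p_k|\ge1/4$. Thus $\tilde p$ is bad, a contradiction.

Now run the flows in the order $\Psi_k,\dots,\Psi_1$, with a jump before each. From $\eta$, the tangent system reaches every point of
$$\Psi_1\cdots\Psi_k\eta+\mathcal Q,\qquad \mathcal Q=\sum_{j=1}^k\Psi_1\cdots\Psi_j\,\mathcal C .$$
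The cone $\mathcal Q$ is polyhedral, and $\mathcal Q^*=\{p:p_1,\dots,p_k\in\mathcal C^*\}$. By duality and (7),
$$\min_{u\in\mathcal Q}|\Psi_1\cdots\Psi_k\eta+u|=\max\{p_k'\eta:\ p\in\mathcal Q^*,\ |p|\le1\}\le|\eta|/2 .$$
So the tangent system is stabilizable, and Theorem 1 gives (a).

*(a)$\Rightarrow$(b).* Apply the stated law. Once a sample lies in $\mathcal B$, (3) gives exponential convergence.

Suppose that the sample $\xi$ has level $j\ge1$, and write $\xi=y+e$ with $y=\pi(\xi)$. Since the system is affine, the next sample is $\xi^+=y^++\Phi e$. Here $y^+$ is the endpoint of the solution from $y$, and $\Phi$ is the transition matrix of $\sigma[y]$. By (3) and Lemma 1,
$$|y^+|\le\delta/2,\qquad \Phi e\in E_j,\qquad |\Phi e|_j\le\rho(\xi).$$

Modulo $E_{j-1}$, the vector $\Phi e$ equals some $\tilde e$ with $|\tilde e|\le|\Phi e|_j$. If $|\Phi e|_j\le\delta/2$, then $y^++\tilde e\in\mathcal B$ and the level drops. Otherwise, move the fraction $\delta/(2|\Phi e|_j)$ of $\tilde e$ from $\Phi e$ to $y^+$. The new first term is still in $\mathcal B$, and the seminorm of the second has decreased by $\delta/2$.

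At each step, therefore, either the level drops, or it stays the same and $\rho$ drops by at least $\delta/2$. Some sample must lie in $\mathcal B$. $\square$

**Example 2.** The conclusion can fail under arbitrarily slow exponential growth. For $\dot x=\pm\epsilon(x+1)$, the origin is LES because $\mathcal C=\mathbb R$. Yet no signal moves the point $x=-1$.

Products in (c) cannot be replaced by a single averaged matrix either. Consider
$$\dot x_1=u_1,\quad \dot x_2=x_1,\quad \dot x_3=u_2x_2,\quad \dot x_4=u_3x_2,\qquad u\in\{-1,1\}^3,$$
with target at the origin. Here $\mathcal C$ is the $(x_1,x_2)$ plane. Each averaged matrix is nilpotent and generates from $\mathcal C$ a subspace of dimension at most three. Together they generate $\mathcal V=\mathbb R^4$, so the origin is globally stabilizable.

**Remark 2.** For sufficiency, one may replace the subsystems by any convex combinations of them. In the setting of [8, Theorem 1], the pairs $(1-\epsilon)(A_\lambda,0)+\epsilon(A_i,\ell_i)$ satisfy Assumption 1 for small $\epsilon$. Indeed, their matrices are block triangular, with one zero block and one block close to a Hurwitz matrix. The polytope condition of [8] forces $e^{tA_\lambda'}p\to0$ for every $p\in\mathcal H^*$, which gives (c). Theorem 2 thus contains the stabilizability statement of that theorem.

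### 3.3 Finite tests

Choose $\lambda^1,\dots,\lambda^q\in\Lambda_e$ forming an affine basis of the affine hull of $\Lambda_e$, so that $q\le N$. Put $G_k=A_{\lambda^k}$. The following three corollaries are proved in Appendix B.

**Corollary 1.** *Let Assumption 1 hold, and suppose that some $\lambda\in\Lambda_e$ has only positive entries. Then $\mathcal V$ is the smallest subspace that contains all $\ell_i$ and $r_{ij}$ and is invariant under all $G_k$. Let $\hat G_k$ be the map induced by $G_k$ on $\mathbb R^n/\mathcal V$. The point $x_e$ is globally stabilizable if and only if $\mathcal V=\mathbb R^n$ or the LMIs*
$$P_k>0,\qquad \mathrm{He}(P_k\hat G_k)+P_{k+1}-P_k<0,\qquad k=1,\dots,q, \tag{8}$$
*with $P_{q+1}=P_1$, are feasible. For rational data, this can be decided in polynomial time.*

These are Lyapunov–Metzler inequalities [22]. The Metzler matrix usually has to be searched for, but here it is fixed in advance with no loss of generality.

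**Corollary 2.** *Let the system be passive with matrix $P$. Let $\mathcal W$ be the largest subspace of $\bigcap_k\ker\mathrm{He}(PG_k)$ that is invariant under all $G_k$. The point $x_e$ is globally stabilizable if and only if both of the following hold.*

*(i) No nonzero subspace of $\mathcal W$ that is invariant under all $G_k$ is orthogonal to $P\mathcal C$.*

*(ii) No nonzero $y\in\bigcap_k\ker G_k$ satisfies $Py\in\mathcal C^*$.*

*For rational data, including $P$, this can be decided in polynomial time.*

**Corollary 3.** *Let Assumption 1 hold, and suppose that all averaged matrices equal one matrix $A$. The point $x_e$ is globally stabilizable if and only if both of the following hold.*

*(i) No complex eigenvector of $A'$ with an eigenvalue on the imaginary axis is orthogonal to $\mathcal C$.*

*(ii) $\ker A'\cap\mathcal C^*=\{0\}$.*

Corollary 3 has the form of Brammer's test [9], with the cone enlarged by the ripple. Outside these three cases, condition (c) remains exact, but we do not claim an algorithm for it. Assumption 1 is a hypothesis of the tests and is not checked by them.

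### 3.4 State-dependent switching function

When a local quadratic design exists, sampling is unnecessary. Let $\pi$ be the projection onto $\mathcal B=\{y:y'Py\le1\}$, and consider
$$\sigma=\arg\min_{i\in\mathbb K}\ \pi(\xi)'P(A_i\xi+\ell_i). \tag{9}$$
Inside $\mathcal B$, this is the usual min-type rule of [2,3,8]. We allow a measurable additive disturbance $d(t)$ in (1), with values in a compact set $\mathcal D$.

**Theorem 3.** *Let Assumption 1 hold, and suppose that*
$$\min_{i\in\mathbb K}y'P(A_iy+\ell_i+d)<0\qquad\text{for all }y\in\partial\mathcal B,\ d\in\mathcal D. \tag{10}$$
*Then every Filippov solution under (9) enters $\mathcal B$ in finite time and stays there. If $\mathcal D=\{0\}$ and the inequality holds on all of $\mathcal B\setminus\{0\}$, then $x_e$ is globally asymptotically stable.*

The proof is in Appendix C. The theorem shows that a disturbance bound verified on one ellipsoid holds from every initial condition.

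A suitable $P$ exists whenever some $\lambda\in\Lambda_e$ has only positive entries and $(A_\lambda,L)$ is stabilizable, where $L=[\ell_1\cdots\ell_N]$. The argument is the local one of [5]. Choose $K$ such that $A_\lambda+LK$ is Hurwitz. Since $L\lambda=0$, we may take the columns of $K$ to sum to zero. Then $\mu=\lambda+Ky\in\Lambda$ for small $y$, and
$$A_\mu y+\ell_\mu=(A_\lambda+LK)y+O(|y|^2).$$
A large multiple of a Lyapunov matrix of $A_\lambda+LK$ therefore works for $\mathcal D=\{0\}$, with local exponential decay. By continuity it also satisfies (10) for small disturbances. No condition on the nullspace or on Jordan blocks is involved.

## 4 Convergence rate analysis

It is shown in [8] that global exponential stability is impossible for certain systems with a shared nullspace. The next result identifies the exact obstruction.

**Corollary 4.** *Let Assumption 1 hold, and let $x_e$ be LES.*

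*(i) Under the law of Theorem 2, a sample lies in $\mathcal B$ after a time bounded by a polynomial in $|\xi_0|$.*

*(ii) The point $x_e$ is GES if and only if some $\Phi\in\mathcal S$ is Schur stable.*

**Proof.** (i) If a level is entered at the state $\xi$, the time spent there is at most $\tau_+(1+2\rho(\xi)/\delta)=O(1+|\xi|)$. Moreover,
$$|\xi(t)|\le g(t)\big(|\xi_0|+t\max_i|\ell_i|\big),$$
and $g$ is polynomially bounded by Lemma 1. There are at most $m$ levels, so composing these bounds gives a polynomial.

(ii) Suppose that $x_e$ is GES, and fix $T$ with $ce^{-\alpha T}\le1/2$. A solution from $R\eta$, with $|\eta|=1$, satisfies $\xi(T)=R\Phi\eta+O(1)$ as $R\to\infty$, where $\Phi$ is its transition matrix. Taking $R$ large and approximating $\Phi$, we find an element of $\mathcal S$ that shortens $\eta$. Now apply Lemma 2 with $\mathcal Q=\{0\}$.

Conversely, a power of a Schur stable product has norm at most $1/3$. The corresponding signal halves $|\xi|$ whenever $|\xi|\ge R_0$, for some $R_0$. Repeat it until $|\xi|<R_0$, and use the law of Theorem 2 from then on. By (i) and (3), that law satisfies a uniform exponential bound on the ball of radius $R_0$. $\square$

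A shared nullspace thus excludes GES under Assumption 1, since every product then has the eigenvalue one. Singularity of all the convex combinations does not exclude it, as the next section shows.

## 5 Practical Example

Consider a flying capacitor converter [23] with $p\ge3$ cells, switch positions $s\in\{0,1\}^p$ and supply voltage $V$, feeding a dc motor. Let $v\in\mathbb R^{p-1}$ be the deviation of the capacitor voltages from the balanced values $kV/p$. Put $a_k=s_k-s_{k+1}$ and $\bar s=p^{-1}\sum_ks_k$. With armature current $i$, velocity $\omega$, position error $\theta$ and its integral $z$, the model is
$$L_a\frac{di}{dt}=-R_ai-K_e\omega+a'v+V\big(\bar s-\tfrac12\big),\qquad C_f\dot v=-a\,i,$$
$$J_m\dot\omega=K_ei-c_m\omega,\qquad \dot\theta=\omega,\qquad \dot z=\theta .$$
All parameters are positive, and the target is the origin. The $(i,v,\omega)$ block is passive with respect to the stored energy, and $\theta,z$ are integrators. Hence Assumption 1 holds.

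### 5.1 Position control with integral action

For any convex combination, let $\bar a$ be the average of $a$, and choose a nonzero $f\perp\bar a$. Then $f'v$ is conserved by the averaged matrix and is unaffected by the affine terms. So none of the pairs $(A_\lambda,[\ell_1\cdots\ell_N])$ is stabilizable. In addition, zero is a defective eigenvalue because of $\theta$ and $z$, and the null vector $v=f$ is not shared by all subsystems. The theorems of [8] do not apply.

The set $\Lambda_e$ consists of the combinations in which $\bar s$ has mean $1/2$. It contains the uniform combination, so Corollary 1 applies. The subspace $\mathcal V$ contains the current direction, which is spanned by the affine terms. As $\lambda$ ranges over $\Lambda_e$, the vector $\bar a$ covers a neighborhood of zero. Differences of averaged matrices, applied to the current direction, therefore give all the $v$ directions. The $\omega$, $\theta$ and $z$ directions follow in turn.

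Thus $\mathcal V=\mathbb R^n$, and the target is globally stabilizable for all positive parameter values. It is not GES, because the $z$ direction is a shared null vector.

### 5.2 Voltage balancing at standstill

Now remove $\theta$ and $z$. The system is passive, and every convex combination is still singular. On the subspace $\mathcal W$ of Corollary 2 we have $i=\omega=0$. Invariance then forces $\bar a'v=0$ for every $\lambda\in\Lambda_e$, so $\mathcal W=\{0\}$.

Both conditions of Corollary 2 hold, since $\bigcap_k\ker G_k\subseteq\mathcal W$. Its proof also supplies a Schur stable product. By Corollary 4, the target is globally exponentially stabilizable.

## 6 Conclusion

Local exponential stabilizability of any switched affine system was reduced exactly to a tangent switched linear system. In the absence of exponential growth, it was shown to imply global stabilizability and to be equivalent to Schur stability of one product modulo a subspace. This yields polynomial-time tests for passive systems and for equilibria attained with all subsystems active. A finite test in the remaining cases, and a characterization of stabilization at slower than exponential rates, are not provided here.

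## Appendix A. Proof of Lemma 1

Suppose that an invariant subspace $E_{j-1}\ne\mathbb R^n$ has been constructed. Define
$$|e|_j=\sup_{\Phi\in\mathcal S}\mathrm{dist}(\Phi e,E_{j-1}),\qquad E_j=\{e:|e|_j<\infty\}.$$
Since $\mathcal S$ is closed under products and contains $I$, only the strict inclusion $E_{j-1}\subsetneq E_j$ needs proof.

If $E_j=E_{j-1}$, each unit vector of $\mathbb R^n/E_{j-1}$ is more than doubled in norm by some product. By compactness, finitely many products suffice, of duration at most some $\tau$. Iterating gives $g(k\tau)\ge2^k$, contrary to Assumption 1.

In a basis adapted to the $E_j$, the matrices $A_\mu$ are block triangular, and the diagonal blocks have uniformly bounded transition matrices. Applying variation of constants $m-1$ times gives the bound on $g$. $\square$

## Appendix B. Proofs of Corollaries 1–3

In each case we verify condition (c) of Theorem 2. By (5), it says that some $\Phi'$, with $\Phi\in\mathcal S_e$, is Schur stable on $\mathrm{span}\,\mathcal H^*$.

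**Corollary 1.** Since $\mathbb K_a=\mathbb K$, the cone $\mathcal C$ is a subspace. So is $\mathcal H$, and the description of $\mathcal V$ follows. Assume that $\mathcal V\ne\mathbb R^n$.

Let a Markov chain jump from $k$ to $k+1$, cyclically, at rate one. Let $\hat\Phi(t)$ be the transition matrix generated by the $\hat G_k$ along this chain. We use the following standard equivalence [24, Chapter 3]. The LMIs (8) are feasible if and only if $\mathbf E\|\hat\Phi(t)\|^2\to0$ for every initial mode. This holds if and only if the equations $\mathrm{He}(P_k\hat G_k)+P_{k+1}-P_k=-I$ have a unique solution and that solution is positive definite.

If (8) is feasible, some realization of $\hat\Phi(t)$ has norm less than one, which gives (c).

Conversely, let $\Phi=\prod_l e^{t_lA_{\mu_l}}$ satisfy (c), and let $\hat\Phi$ be the induced map. The function $\det(I-\hat\Phi\otimes\hat\Phi)$ is analytic in the $\mu_l$ on the affine hull of $\Lambda_e$, and it is not identically zero. It is therefore nonzero for some choice of the $\mu_l$ in $\mathrm{co}\{\lambda^1,\dots,\lambda^q\}$. For this choice, $\hat\Phi$ has no eigenvalue on the unit circle. By Assumption 1, it has none outside it. The Lie product formula now gives a Schur stable product of matrices $e^{t\hat G_k}$.

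Apply Lemma 1 to the family $\{\hat G_k\}$, and let $m$ be the length of its chain of subspaces. In the induced norms, the diagonal blocks of every product are nonexpansive. Those of a high power of the Schur stable product have norm at most $1/4$. Let $\tau$ be the duration of this power.

From any initial mode, the Markov chain approximates this power over a time $\tau$ with positive probability, passing quickly through unwanted modes. With a fixed positive probability, all diagonal blocks therefore contract by $1/2$ in each window of length $\tau$. Hence the block diagonal part of $\hat\Phi(t)$ decays exponentially in mean square.

Split $[0,mt]$ into $m$ equal intervals. Write their transition matrices as $D_l+N_l$, with $D_l$ block diagonal and $N_l$ strictly block triangular. We have $N_m\cdots N_1=0$, and all factors are polynomially bounded in $t$. So $\|\hat\Phi(mt)\|$ is at most a polynomial in $t$ times $\sum_l\|D_l\|$, and it tends to zero in mean square. Thus (8) is feasible.

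For rational data, the $\lambda^k$ are found by linear programming and $\mathcal V$ by linear algebra. It remains to solve the linear equations above and test positive definiteness. Each step takes polynomial time. $\square$

**Corollary 2.** Change coordinates so that $P=I$. On $\mathcal W$ we have $A_\lambda'=-A_\lambda$ for all $\lambda\in\Lambda_e$. Hence $\mathcal W$ and $\mathcal W^\perp$ are invariant under the $A_\lambda$ and their transposes, and $\mathcal S_e$ acts orthogonally on $\mathcal W$. Passivity also gives $\bigcap_k\ker G_k\subseteq\mathcal W$.

If (i) or (ii) fails, then $\mathcal W\cap\mathcal H^*$ contains a nonzero vector. Every $\Phi'$ preserves its norm, so (c) fails.

For the converse, note first that each nonzero $\eta\in\mathcal W^\perp$ is shortened by some element of $\mathcal S_e$. Otherwise its orbit would lie in every $\ker\mathrm{He}(G_k)$, and the span of the orbit would lie in $\mathcal W$. Lemma 2 with $\mathcal Q=\mathcal W$ thus gives $\Phi_0\in\mathcal S_e$ that is Schur stable on $\mathcal W^\perp$. A subsequence of the powers of $\Phi_0'$ converges to the orthogonal projector onto $\mathcal W$. So, for each $p\in\mathcal H^*$, its component $p_{\mathcal W}$ also lies in $\mathcal H^*$.

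The closure of $\{\Phi'|_{\mathcal W}:\Phi\in\mathcal S_e\}$ is a closed semigroup of orthogonal maps, and hence a compact group. The Haar average of $Op_{\mathcal W}$, over the elements $O$ of this group, lies in $\mathcal C^*\cap\bigcap_k\ker G_k$. It is zero by (ii). For each $w\in\mathcal C$, the continuous nonnegative function $O\mapsto w'Op_{\mathcal W}$ therefore vanishes identically. By (i), $p_{\mathcal W}=0$. Thus $\mathcal H^*\subseteq\mathcal W^\perp$, and $\Phi_0$ satisfies (c).

Condition (i) is checked by linear algebra and condition (ii) by linear programming, both in polynomial time. $\square$

**Corollary 3.** Condition (c) says that $A'$ is Hurwitz on $\mathrm{span}\,\mathcal H^*$. If (i) fails, the real and imaginary parts of the eigenvector lie in $\mathcal H^*$. If (ii) fails, $\mathcal H^*$ contains a null vector of $A'$. In both cases (c) fails.

Conversely, assume (i) and (ii). By Assumption 1, $A$ has no eigenvalue with positive real part. The subspace $\mathcal H_0=\mathcal H^*\cap(-\mathcal H^*)$ is invariant under $A'$ and orthogonal to $\mathcal C$. By (i), $A'$ is Hurwitz on it.

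On $\mathrm{span}\,\mathcal H^*/\mathcal H_0$, the flow of $A'$ preserves a closed pointed cone with nonempty interior. The largest real part of an eigenvalue of such a generator is itself an eigenvalue, with an eigenvector in the cone [25]. If $A'$ is not Hurwitz on this quotient, we therefore obtain $p\in\mathcal H^*\setminus\mathcal H_0$ with $A'p\in\mathcal H_0$. Choose $p_0\in\mathcal H_0$ with $A'p_0=A'p$. Then $p-p_0$ violates (ii). $\square$

## Appendix C. Proof of Theorem 3

**Uniqueness and continuity of $\pi$.** The closed convex sets
$$\Omega_j(\rho)=\{e\in E_j:|e|_j\le\rho\},\qquad 1\le j\le m,\quad\rho\ge0,$$
are invariant under $\mathcal S$ and totally ordered by inclusion. Let $\Omega(e)$ be the smallest of them that contains $e$. For $\xi\notin\mathrm{int}\,\mathcal B$, consider the following condition on $y$:
$$y\in\partial\mathcal B,\qquad y'P\tilde e\le y'P(\xi-y)\quad\text{for all }\tilde e\in\Omega(\xi-y). \tag{11}$$

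If $\xi\in\partial\mathcal B$, then $y=\xi$ satisfies (11). If $\xi\notin\mathcal B$, let $y$ be a minimizer in the definition of $\rho(\xi)$. The convex set $\xi-\Omega(\xi-y)$ contains $y$. It misses $\mathrm{int}\,\mathcal B$, since otherwise the seminorm could be reduced further. This gives (11).

At most one $y$ satisfies (11). Given two solutions, we may assume that $\xi-y_2\in\Omega(\xi-y_1)$. Then $y_1'Py_2\ge y_1'Py_1=1$, which forces $y_1=y_2$. So $\pi$ is well defined.

For continuity, let $\xi_k\notin\mathcal B$ have a common level $j$, with $\xi_k\to\xi$ and $\pi(\xi_k)\to y$. Put $e_k=\xi_k-\pi(\xi_k)$ and $e=\xi-y$, and take $\tilde e\in\Omega(e)$. If $|e|_j>0$, then $(|e_k|_j/|e|_j)\tilde e\in\Omega(e_k)$. If $|e|_j=0$, then $\tilde e\in E_{j-1}\subseteq\Omega(e_k)$. In both cases (11) passes to the limit, so $y=\pi(\xi)$. Since $\mathcal B$ is compact and $\pi$ is the identity on it, $\pi$ is continuous.

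**Convergence.** Let $F(\xi)$ be the convex hull of the vectors $A_i\xi+\ell_i+d$, where $i$ attains the minimum in (9) and $d\in\mathcal D$. By continuity of $\pi$, the map $F$ is upper semicontinuous. Filippov solutions exist for all positive times and satisfy $\dot\xi\in F(\xi)$. At every time, the limit points of their right difference quotients lie in $F(\xi)$.

By compactness, the left-hand side of (10) is at most $-\gamma$ for some $\gamma>0$. Let $\xi\notin\mathrm{int}\,\mathcal B$, $y=\pi(\xi)$ and $e=\xi-y$. Since $e^{hA_i}e\in\Omega(e)$ for $h\ge0$, condition (11) gives $y'PA_ie\le0$ for all $i$. Hence
$$y'Pw\le\max_{d\in\mathcal D}\min_{i\in\mathbb K} y'P(A_iy+\ell_i+d)\le-\gamma\qquad\text{for all }w\in F(\xi). \tag{12}$$

Suppose that $\xi(0)\in\mathcal B+\Omega_j(\rho_0)$. Put $\kappa=\gamma/(2\|P\|^{1/2})$ and $\rho_t=\rho_0-\kappa t$. On $[0,\rho_0/\kappa]$, define the continuous function
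$$\phi(t)=\min_{e\in\Omega_j(\rho_t)}(\xi(t)-e)'P(\xi(t)-e).$$
We have $\phi(0)\le1$.

Suppose that $\phi(t)=1$ and $\rho_t>0$. Let $e$ be the minimizer and put $y=\xi(t)-e$. The optimality condition implies (11), so $y=\pi(\xi(t))$. It also implies $Py\perp E_{j-1}$, because $E_{j-1}\subseteq\Omega_j(\rho_t)$. By Lemma 1,
$$y'Pe\le|Py|\,|e|_j\le\|P\|^{1/2}\rho_t .$$
At time $t+h$, use the competitor $(1-\kappa h/\rho_t)e$. By (12), the upper right Dini derivative of $\phi$ at $t$ is at most $-2\gamma+2\kappa\|P\|^{1/2}=-\gamma$. So $\phi$ never exceeds one, and
$$\xi(\rho_0/\kappa)\in\mathcal B+\Omega_j(0)=\mathcal B+E_{j-1}.$$

Repeating the argument for $j-1,\dots,1$, the solution reaches $\mathcal B$ in finite time. Inequality (12) on $\partial\mathcal B$ shows that it stays there.

Finally, let $\mathcal D=\{0\}$. Inside $\mathcal B$, the derivative of $\xi'P\xi$ equals $2\min_i\xi'P(A_i\xi+\ell_i)$ almost everywhere. Under the last hypothesis of the theorem, this is a continuous negative definite function on $\mathcal B$. Global asymptotic stability follows. $\square$
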